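\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{\mathrm d}
\newcommand{\Vbar}{\overline V}
\newcommand{\K}{\mathcal K}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Admissible Tracking of a Chain Fountain:\\
A Proof by Linear Equations and Positive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A force applied where a flowing chain leaves its pile can steer the height of
the resulting fountain. For Biggins's three-state model, Tomov proved that a
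backstepping law tracks a smooth reference for all time with both legs moving
forward, provided the initial state, the reference and a chosen speed interval
satisfy explicit inequalities. We give a simpler proof under the same
hypotheses. The falling speed is a weighted mean of the endpoints of its
interval, and the two weights solve a linear system with nonnegative
coefficients. For the nominal controller this constructs the whole trajectory
inside the required region, without a nonlinear existence theorem, a
comparison at the speed limits or a continuation argument. For bounded
measurable pickup uncertainty, one contraction on the entire half-line
completes the proof. The force bounds and the nominal convergence to a constant
setpoint are included.
\end{abstract}

\section{Introduction}
A chain running out of a raised container can lift itself into an arch. If a
controller is asked to move the top of that arch, a small height error is not
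enough: the chain must keep rising on one side and falling on the other, or the
equations cease to describe it. The principal result of Tomov~\cite{tomov}
gives explicit conditions under which tracking and forward transport persist
together for all time.

The tracking errors are the easy part of that result, since the nominal
feedback makes them linear. The work lies in the remaining state, the falling
speed. Its equation is quadratic, so a solution could change sign or become
infinite. We exclude both events with one formula,
\begin{equation}\label{eq:mean}
 w=\frac{w_-y_-+w_+y_+}{y_-+y_+}.
\end{equation}
Here $[w_-,w_+]$ is the proposed speed interval, and the weights $y_\pm$ solve
a linear system. The hypotheses on the interval make every coefficient of that
system nonnegative. Linearity gives the weights for all time, and
nonnegativity keeps their mean in the interval.

\subsection*{Mechanical and mathematical background}
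Biggins and Warner explained the steady fountain by a reaction from the
pile~\cite{bigginswarner}, and Biggins derived the transient equations used
here~\cite{biggins}. The boundary input, the feedback, the error function $V$
and the sufficient inequalities are taken from~\cite{tomov}. That design uses
backstepping and nonlinear damping~\cite{krstic}.

The closest earlier proof is that of
\cite[Theorem~6.1 and Proposition~7.2]{tomov}. It starts from a maximal local
solution of the nonlinear system, bounds the errors, compares the falling speed
with each end of its interval, bounds the vector field, and restarts the
solution at a hypothetical finite endpoint. The same paper describes a second
route, used in its Lean companion: truncate the field outside a box, solve the
modified equation, and show that the truncation never acts. One could also
appeal to an invariance theorem in the tradition of Nagumo~\cite{nagumo}, which
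would move the invariance argument into the citation. All three routes combine
a nonlinear existence theory with an argument that solutions cannot leave the
region.

Our tools are classical. Riccati equations are solved by quotients of solutions
of linear systems~\cite{reid}, and this representation has been used to exclude
blow-up~\cite{freiling}. Once the speed interval is rescaled to $[0,1]$, our
equation is the two-type mutation--selection equation. Its linearization by
unnormalized abundances goes back to Thompson and McBride~\cite{thompson};
see also Baake and Baake~\cite{baake}, who use the positivity of the linear
flow. Freezing a coefficient and then seeking a fixed point is a standard
device, and the weighted norm of Section~\ref{sec:robust} is
Bielecki's~\cite{bielecki}. The Riccati form of the constant-reference zero
dynamics is noted in~\cite{tomov}, but no linearization of it is used there.

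\subsection*{Contributions and their scope}
Theorem~\ref{thm:tube} is the nominal tracking theorem of~\cite{tomov},
including global existence and uniqueness. The new step is
Lemma~\ref{lem:mean}, which identifies the two speed-face inequalities as sign
conditions on a matrix. The only existence theory needed is the series solution
of a linear system, proved in Appendix~\ref{app:linear}.

Theorem~\ref{thm:robust} covers bounded measurable pickup uncertainty under the
same geometric inequalities and a bound on the size of the disturbance. It uses
the same lemma and Banach's fixed-point theorem. The error estimates, the
convergence corollary and the force bounds follow the short calculations
of~\cite{tomov}. We write them out so that no result of that paper is assumed.

\section{Model, feedback, and solutions}\label{sec:model}
The state consists of the apex height $h$ above pickup, the rising speed $v_1$
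and the falling speed $w$. The floor lies a distance $H$ below pickup. Put
$q=(v_1-w)/2$, and let $s=w+q$ be the speed through the crown. The plant is
\begin{equation}\label{eq:model}
\begin{gathered}
 \dot h=q,\qquad
 \dot v_1=\frac{s^2-(1-\alpha)v_1^2-gh-u}{h},\\
 \dot w=f(h,q,w):=g-\frac{(w+q)^2-\beta w^2}{H+h}.
\end{gathered}
\end{equation}
For a chain of linear density $\lambda>0$, the actuator applies the downward
force $\lambda u$, and the pickup tension is
$T_P=\lambda[(1-\alpha)v_1^2+u]$.

\begin{assumption}\label{ass:data}
We have $g,H>0$, $0\le\beta<1$ and $\alpha=\alpha_0+d(t)$, where $\alpha_0<1$
and $d$ is measurable with $|d|\le\bar d$. The reference $r\in C^2([0,\infty))$
satisfies
\[
 0<r_-\le r\le r_+,\qquad |\dot r|\le R_1,\qquad |\ddot r|\le R_2.
\]
The gains satisfy $k_0,k_1,k_2>0$ and $\kappa_d\ge0$. We write
$\kappa=\min(k_1,k_2)$.
\end{assumption}
This assumption is in force throughout, and it contains the parameter range
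of~\cite{tomov}. The \emph{nominal case} is $\kappa_d=\bar d=0$.

\subsection{The boundary force}
Define
\begin{gather*}
 e=h-r,\qquad z=2(q-\dot r+k_1e),\qquad
 V=\tfrac12k_0e^2+\tfrac18z^2,\qquad G=v_1^2/h,\\
 A_0=\ddot r-(k_1+k_2)(q-\dot r)-(k_0+k_1k_2)e
    =\ddot r+(k_1^2-k_0)e-\tfrac12(k_1+k_2)z.
\end{gather*}
The feedback is
\begin{equation}\label{eq:control}
 u=s^2-(1-\alpha_0)v_1^2-h(g+f+2A_0)+\kappa_dhG^2z.
\end{equation}
By the second expression for $A_0$, this is the nominal law of~\cite{tomov}
when $\kappa_d=0$ and its robust law when $\kappa_d>0$.

\subsection{What counts as a solution}
Below, $I$ denotes either $[0,T]$ or $[0,\infty)$. A solution of a differential
equation on $I$ is a locally absolutely continuous curve satisfying it almost
everywhere. For the closed loop \eqref{eq:model}--\eqref{eq:control} we also
require $h>0$, but we impose no condition on the speeds. Requiring $h>0$ does
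not weaken uniqueness. Our solutions have $h\ge h_->0$, so a continuous
competitor that agrees with one of them while its height is positive cannot
reach $h=0$.

\section{Error coordinates and internal dynamics}\label{sec:tracking}
We use $X=(e,z,w)$ as the state. The physical variables are recovered from
\begin{equation}\label{eq:inverse}
 h=r+e,\qquad q=\dot r-k_1e+\tfrac12z,\qquad v_1=w+2q.
\end{equation}
This change of variables is affine and invertible, with a $C^1$ dependence on
time. Substituting \eqref{eq:control} into \eqref{eq:model} gives
$\dot v_1=f+2A_0+Gd-\kappa_dG^2z$. Since
$\dot z=\dot v_1-\dot w-2\ddot r+2k_1\dot e$, the closed loop is equivalent,
where $h>0$, to
\begin{align}
 \dot e&=-k_1e+\tfrac12z,\qquad
 \dot z=-2k_0e-k_2z+Gd-\kappa_dG^2z,\label{eq:errors}\\
 \dot w&=f(h,q,w).\label{eq:internal}
\end{align}

\begin{proposition}[Nominal error decay]\label{prop:nominal}
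In the nominal case, \eqref{eq:errors} has exactly one solution on $I$ for each
initial value, and $V(t)\le e^{-2\kappa t}V(0)$.
\end{proposition}
\begin{proof}
The system is linear with constant coefficients, and along it
$\dot V=-k_0k_1e^2-\tfrac14k_2z^2\le-2\kappa V$.
\end{proof}

\section{The invariant tracking region from two weights}\label{sec:tube}
Choose $\Vbar>0$ and $w_-<w_+$, and set
\begin{gather*}
 c_e=\sqrt{2\Vbar/k_0},\qquad c_z=\sqrt{8\Vbar},\qquad
 c_q=\sqrt{2\Vbar(1+k_1^2/k_0)},\\
 h_\pm=r_\pm\pm c_e,\qquad Q=R_1+c_q,\qquad
 v_\pm=w_\pm\pm2Q,\qquad s_\pm=w_\pm\pm Q.
\end{gather*}
The vector $(\sqrt{k_0}\,e,z/2)$ has length $\sqrt{2V}$, and $q-\dot r$ is its
scalar product with $(-k_1/\sqrt{k_0},1)$. Hence $V\le\Vbar$ implies
\begin{equation}\label{eq:box}
 |e|\le c_e,\quad |z|\le c_z,\quad |q-\dot r|\le c_q,\quad
 h_-\le h\le h_+,\quad |q|\le Q.
\end{equation}
The proposed region is the compact convex cylinder
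\[
 \K=\{(e,z,w):V\le\Vbar,\ w_-\le w\le w_+\}.
\]
The \emph{geometric conditions} of~\cite[Theorem~6.1]{tomov}, with the squares
collected, are
\begin{gather}
 h_->0,\qquad w_->2Q,\qquad w_--Q\ge v_{\min}>0,\label{eq:positive}\\
 g(H+h_-)+\beta w_-^2\ge(w_-+Q)^2,\qquad
 g(H+h_+)+\beta w_+^2\le(w_+-Q)^2.\label{eq:faces}
\end{gather}
By \eqref{eq:inverse}, \eqref{eq:box} and \eqref{eq:positive}, every state in
$\K$ has
\begin{equation}\label{eq:margins}
 0<h_-\le h\le h_+,\qquad 0<v_-\le v_1\le v_+,\qquad
 v_{\min}\le s_-\le s\le s_+.
\end{equation}

\begin{theorem}[Nominal global tracking]\label{thm:tube}
In the nominal case, assume \eqref{eq:positive}--\eqref{eq:faces} and
$X(0)\in\K$. Then the closed loop has a $C^1$ solution on $[0,\infty)$, and any
solution on $[0,T]$ with the same initial state is its restriction. For all
$t\ge0$ it lies in $\K$, satisfies \eqref{eq:margins}, and obeys
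$V(t)\le e^{-2\kappa t}V(0)$.
\end{theorem}

The theorem follows from one statement about the falling speed.

\begin{lemma}[The falling speed as a weighted mean]\label{lem:mean}
Assume \eqref{eq:positive}--\eqref{eq:faces}. Let $(e,z)$ be any continuous pair
on $I$ with $V\le\Vbar$, and define $h,q$ by \eqref{eq:inverse}. For each
$w(0)\in[w_-,w_+]$, equation \eqref{eq:internal} has exactly one solution on
$I$. It is $C^1$ and takes values in $[w_-,w_+]$.
\end{lemma}
\begin{proof}
Put $\Delta=w_+-w_-$ and introduce the continuous functions of time
\[
 a_-=\frac{f(h,q,w_-)}{\Delta},\qquad
 a_+=-\frac{f(h,q,w_+)}{\Delta},\qquad
 b=\frac{(1-\beta)\Delta}{H+h}.
\]
All three are nonnegative, by \eqref{eq:box} and \eqref{eq:faces}, because
$(w_-+q)^2\le(w_-+Q)^2$ and $(w_++q)^2\ge(w_+-Q)^2$. Write $w=w_-+\Delta p$.
Then $f/\Delta$ is a quadratic in $p$ with leading coefficient $-b$ and values
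$a_-$ at $p=0$ and $-a_+$ at $p=1$. So \eqref{eq:internal} reads
\begin{equation}\label{eq:p}
 \dot p=a_-(1-p)-a_+p+bp(1-p).
\end{equation}
Solve on all of $I$ the linear system
\begin{equation}\label{eq:weights}
 \begin{pmatrix}\dot y_-\\ \dot y_+\end{pmatrix}
 =\begin{pmatrix}a_+&a_+\\ a_-&a_-+b\end{pmatrix}
 \begin{pmatrix}y_-\\ y_+\end{pmatrix},\qquad
 \begin{pmatrix}y_-(0)\\ y_+(0)\end{pmatrix}
 =\begin{pmatrix}1-p(0)\\ p(0)\end{pmatrix}.
\end{equation}
Every term of its Picard series is nonnegative (Appendix~\ref{app:linear}), so
$y_\pm\ge0$ and $n:=y_-+y_+\ge1$. The quotient $p=y_+/n$ is therefore $C^1$ on
$I$, lies in $[0,1]$, and has the right initial value. It solves \eqref{eq:p},
since
\[
 \dot p=\frac{\dot y_+}{n}-p\,\frac{\dot n}{n}
       =(a_-+bp)-p\,(a_-+a_++bp).
\]
If $\tilde p$ is another solution, then $\delta=p-\tilde p$ solves the linear
equation $\dot\delta=[b(1-p-\tilde p)-a_--a_+]\,\delta$ with $\delta(0)=0$, and
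so vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
On any $I$, Proposition~\ref{prop:nominal} determines $(e,z)$ uniquely and gives
$V(t)\le e^{-2\kappa t}V(0)\le\Vbar$. Lemma~\ref{lem:mean} then determines $w$
uniquely, with values in $[w_-,w_+]$. Thus $X$ is $C^1$ and lies in $\K$, where
\eqref{eq:margins} holds and in particular $h>0$.
\end{proof}

\begin{corollary}[Convergence to a setpoint]\label{cor:fullstate}
If $r$ is constant in Theorem~\ref{thm:tube}, then $(h,v_1,w)$ tends
exponentially to $(r,w_r,w_r)$, where $w_r=\sqrt{g(H+r)/(1-\beta)}$.
\end{corollary}
\begin{proof}
Both $e$ and $q$ are $O(e^{-\kappa t})$. For $\eta=w-w_r$, equation
\eqref{eq:internal} becomes
\[
 (H+h)\dot\eta=-(1-\beta)(w+w_r)\,\eta+ge-2qw-q^2.
\]
With $m=(1-\beta)(w_-+w_r)/(H+h_+)>0$, an integrating factor gives
\[
 |\eta(t)|\le e^{-mt}|\eta(0)|+C\int_0^te^{-m(t-\tau)-\kappa\tau}\,\dd\tau
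\]
for some constant $C$. This is $O(e^{-ct})$ for every $0<c<\min(m,\kappa)$, and
$v_1=w+2q$ converges at the same rate.
\end{proof}

\subsection{Tension and actuator bounds}
These bounds concern individual states and involve no dynamics. Set
\begin{gather*}
 A=R_2+(k_1+k_2)c_q+(k_0+k_1k_2)c_e,\qquad D=\kappa_dv_+^4c_z/h_-,\\
 L_T=s_-^2-h_+\Bigl(2g+\frac{\beta w_+^2}{H+h_-}+2A\Bigr),\qquad
 U_T=\Bigl(1+\frac{h_+}{H+h_-}\Bigr)s_+^2-2gh_-+2h_+A,\\
 L_u=L_T-D-(1-\alpha_0)v_+^2,\qquad U_u=U_T+D-(1-\alpha_0)v_-^2.
\end{gather*}

\begin{proposition}[Force feasibility]\label{prop:bounds}
Assume \eqref{eq:positive}. At every time and every state in $\K$, the feedback
\eqref{eq:control} satisfies
\[
 L_u\le u\le U_u,\qquad T_P/\lambda\ge L_T-D-\bar d\,v_+^2.
\]
Thus, if the actuator range contains $[L_u,U_u]$ and
$L_T\ge D+\bar d\,v_+^2$, the command never saturates in $\K$ and the pickup
tension is nonnegative there.
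\end{proposition}
\begin{proof}
Inserting $f$ into \eqref{eq:control} gives $u=N-(1-\alpha_0)v_1^2$ and
$T_P/\lambda=N-d\,v_1^2$, where
\[
 N=\Bigl(1+\frac{h}{H+h}\Bigr)s^2
 -h\Bigl(2g+\frac{\beta w^2}{H+h}+2A_0\Bigr)+\kappa_d\frac{v_1^4}{h}z.
\]
By \eqref{eq:box} and \eqref{eq:margins}, $|A_0|\le A$ and the last term has
modulus at most $D$. Hence $L_T-D\le N\le U_T+D$, and
$v_-^2\le v_1^2\le v_+^2$ gives both claims.
\end{proof}

\subsection{Why no continuation is needed}
With $p=y_+/n$, the relation $w=w_-+\Delta p$ is formula \eqref{eq:mean}. Its
weights cannot blow up, because they solve a linear system. The speed could
become infinite only through a zero of $n$, and could leave its interval only
through a negative weight. Since the weights are nondecreasing, neither
happens. Equality in \eqref{eq:faces} and an initial speed on a face need no
special treatment, as they only allow some coefficients or initial weights to
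be zero.

\section{Bounded pickup uncertainty}\label{sec:robust}
Now let $\kappa_d>0$. The errors depend on $w$ through the single factor $G$.
We first replace that factor by a prescribed function, for which the previous
construction applies. Put
\[
 V_d=\frac{\bar d^2}{32\kappa\kappa_d}.
\]

\begin{proposition}[Error bound for a prescribed factor]\label{prop:frozen}
Replace $G$ in \eqref{eq:errors} by any continuous function $\gamma$ on $I$. The
resulting system has exactly one solution on $I$ for each initial value, and
\begin{equation}\label{eq:envelope}
 V(t)\le e^{-2\kappa t}V(0)+(1-e^{-2\kappa t})V_d.
\end{equation}
\end{proposition}
\begin{proof}
The system is linear, with locally bounded measurable coefficients and forcing.
Almost everywhere,
\begin{equation}\label{eq:Vdot}
 \dot V=-k_0k_1e^2-\tfrac14k_2z^2
 +\tfrac14\bigl[(\gamma z)d-\kappa_d(\gamma z)^2\bigr]
 \le-2\kappa V+\frac{d^2}{16\kappa_d},
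\end{equation}
since the bracket is at most $d^2/(4\kappa_d)$. Hence $e^{2\kappa t}(V-V_d)$ is
nonincreasing.
\end{proof}

Taking $\gamma=G$ shows that \eqref{eq:envelope} holds along every closed-loop
solution. The constant $V_d$ is half of the one in~\cite[Theorem~7.1]{tomov},
only because all of the damping is used in \eqref{eq:Vdot}. Bounding the
bracket by $d^2/(2\kappa_d)-\kappa_d(\gamma z)^2/2$ instead recovers the
differential inequality stated there.

\begin{theorem}[Robust global tracking]\label{thm:robust}
Let $\kappa_d>0$, and assume \eqref{eq:positive}--\eqref{eq:faces},
$X(0)\in\K$ and $V_d\le\Vbar$. Then the closed loop has a solution on
$[0,\infty)$, and any solution on $[0,T]$ with the same initial state is its
restriction. For all $t\ge0$ it lies in $\K$ and satisfies \eqref{eq:margins},
\eqref{eq:envelope} and the bounds of Proposition~\ref{prop:bounds}. It is
$C^1$ if $d$ is continuous.
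\end{theorem}
\begin{proof}
For $Y\in C(I,\K)$, let $\gamma(t)$ be the value of $G$ at time $t$ and state
$Y(t)$. Proposition~\ref{prop:frozen} yields $(e,z)$ with $V\le\Vbar$, and
Lemma~\ref{lem:mean} then yields $w$, both from the given initial state. Call
the resulting curve $\Gamma Y$. It again belongs to $C(I,\K)$, and a fixed point
of $\Gamma$ solves the closed loop. Conversely, any closed-loop solution on $I$
has a continuous factor $G$. By the same two results, applied with this factor,
it lies in $\K$ and is a fixed point.

Write the equations for $X=\Gamma Y$ as $\dot X=\Phi(t,X,Y)$. The function
$\Phi$ is rational in $X,Y,r,\dot r,d$. For $X,Y\in\K$ these variables are
bounded, and the denominators are powers of quantities at least $h_-$. As $\K$
is convex, $\Phi$ has a Lipschitz constant $\Lambda>0$ in each of $X$ and $Y$ on
$\K\times\K$, independent of $t$. Give $C(I,\K)$ the metric
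\[
 \norm{Y-Z}=\sup_{t\in I}e^{-3\Lambda t}|Y(t)-Z(t)|,
\]
which is finite and complete because $\K$ is compact. Subtracting the integral
equations for $\Gamma Y$ and $\Gamma Z$, and using
$\Lambda\int_0^te^{3\Lambda\tau}\,\dd\tau\le e^{3\Lambda t}/3$, we get
\[
 \norm{\Gamma Y-\Gamma Z}\le
 \tfrac13\bigl(\norm{\Gamma Y-\Gamma Z}+\norm{Y-Z}\bigr).
\]
So $\Gamma$ is a contraction with constant $1/2$, and by Banach's theorem it has
exactly one fixed point. The choice $I=[0,\infty)$ gives the global solution,
and $I=[0,T]$ gives the uniqueness assertion. If $d$ is continuous, so is
$\Phi(t,X(t),X(t))$, and $X$ is $C^1$.
\end{proof}

\section{Scope and comparison of the proofs}
Theorems~\ref{thm:tube} and~\ref{thm:robust}, Corollary~\ref{cor:fullstate} and
Proposition~\ref{prop:bounds} together give Theorems~6.1 and~7.1,
Corollary~6.2, and Propositions~6.3 and~7.2 of~\cite{tomov}.
Table~\ref{tab:steps} records what has changed in the nominal argument.

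\begin{table}[htbp]\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{.16\linewidth}
>{\raggedright\arraybackslash}p{.40\linewidth}
>{\raggedright\arraybackslash}p{.33\linewidth}}
\toprule
Task & Written proof in~\cite{tomov} & Present proof\\\midrule
Existence & Nonlinear local existence theorem and a maximal interval
 & Two linear $2\times2$ systems, solved for all time\\[3pt]
Speed interval & A differential comparison at each face
 & The speed is a weighted mean\\[3pt]
Continuation & Bound on the field, limit at the endpoint, restart
 & Not needed\\[3pt]
Uniqueness & Lipschitz bounds on compact sets and Gronwall's inequality
 & Uniqueness for linear equations\\\bottomrule
\end{tabular}
\caption{The steps of the nominal theorem. Both proofs also use the decay of
$V$ and the signs of $f$ at $w_\pm$.}\label{tab:steps}
\end{table}

In the uncertain case the problem remains nonlinear, and we do use a Lipschitz
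bound and a fixed point. The contraction acts only on curves that are already
admissible, however, so this case also needs no maximal interval, truncation or
continuation.

The method depends on the falling-speed equation being quadratic in $w$. A
different deposition law would in general destroy the linear system
\eqref{eq:weights}, whereas the comparison argument of~\cite{tomov} could still
be adapted. As in that paper, the conclusions concern the reduced model with an
ideal force servo and an unlimited supply of chain. Its results on the unforced
equilibrium, crown barriers, white noise and zero gravity are separate and are
not treated here.

\appendix
\section{Mathematical background: linear systems}\label{app:linear}
Let a matrix $M(t)$ and a vector $\varphi(t)$ be measurable and locally bounded
on $I$. Then $\dot y=My+\varphi$ has exactly one solution on $I$ for each
$y(0)$. If $\varphi=0$ and all entries of $M$ and $y(0)$ are nonnegative, then
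$y(t)\ge y(0)$ entrywise.

To prove this, put $(Jy)(t)=\int_0^tMy\,\dd\tau$ and
$\psi(t)=y(0)+\int_0^t\varphi\,\dd\tau$, so that the equation becomes
$y=\psi+Jy$. If $\norm M\le C$ on $[0,T]$, induction gives
\[
 |(J^jy)(t)|\le\frac{(Ct)^j}{j!}\,\sup_{[0,T]}|y|\qquad(0\le t\le T)
\]
for every continuous $y$. The Picard series $y=\sum_{j\ge0}J^j\psi$ therefore
converges locally uniformly and solves the equation. The difference $\delta$ of
two solutions satisfies $\delta=J^j\delta$ for every $j$, so it is zero. Under
the sign hypotheses the first term of the series is $y(0)$, and all later terms
are nonnegative. If $M$ and $\varphi$ are continuous, the solution is $C^1$.

\section*{AI assistance and verification status}
This paper was written by an AI model. Its proofs use no numerical computation
and have not been checked in a proof assistant. The remarks on the Lean
companion of~\cite{tomov} rely on the description given in that paper.

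\begin{thebibliography}{10}
\bibitem{tomov} L.~Tomov, Boundary actuation of a naturally stable chain
fountain: mechanics, physically admissible tracking, stochastic limits and
zero-gravity circulation, arXiv:2611.16781 (2026).

\bibitem{bigginswarner} J.~S. Biggins and M.~Warner, Understanding the chain
fountain, \emph{Proc. R. Soc. A} \textbf{470} (2014), 20130689.

\bibitem{biggins} J.~S. Biggins, Growth and shape of a chain fountain,
\emph{EPL} \textbf{106} (2014), 44001.

\bibitem{krstic} M.~Krsti\'c, I.~Kanellakopoulos and P.~Kokotovi\'c,
\emph{Nonlinear and Adaptive Control Design}, Wiley, New York, 1995.

\bibitem{nagumo} M.~Nagumo, \"Uber die Lage der Integralkurven gew\"ohnlicher
Differentialgleichungen, \emph{Proc. Phys.-Math. Soc. Japan} (3) \textbf{24}
(1942), 551--559.

\bibitem{reid} W.~T. Reid, \emph{Riccati Differential Equations}, Academic
Press, New York, 1972.

\bibitem{freiling} G.~Freiling, G.~Jank and A.~Sarychev, Non-blow-up conditions
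for Riccati-type matrix differential and difference equations,
\emph{Results Math.} \textbf{37} (2000), 84--103.

\bibitem{thompson} C.~J. Thompson and J.~L. McBride, On Eigen's theory of the
self-organization of matter and the evolution of biological macromolecules,
\emph{Math. Biosci.} \textbf{21} (1974), 127--142.

\bibitem{baake} M.~Baake and E.~Baake, An exactly solved model for mutation,
recombination and selection, \emph{Canad. J. Math.} \textbf{55} (2003), 3--41;
arXiv:math/0210422.

\bibitem{bielecki} A.~Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires, \emph{Bull. Acad. Polon. Sci. Cl. III}
\textbf{4} (1956), 261--264.
\end{thebibliography}
\end{document}
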